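\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{The branching ratio of controlled Hawkes jump-diffusions on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

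\begin{document}
\maketitle

\begin{abstract}
We study the stability of a linear, unmarked Hawkes jump-diffusion on the circle, in which both the jump and the weight of its excitation depend on the state. The noise is non-degenerate, the weight is positive, and the kernel is non-negative, integrable and of bounded variation. We determine the branching ratio for hyperbolic jump maps, which form an open and dense set of $C^2$ maps. It is the mass of the kernel times the largest average of the weight under a physical measure of the jump map. Below one the mean intensity is bounded, and above one the number of events grows exponentially with positive probability. No bounded control of the drift moves this threshold. A control of the volatility between two positive bounds moves it exactly when the jump map is expanding and the invariant averages of the weight are not all equal. We find the order of the shift for weak controls and its limit for strong ones.
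\end{abstract}

\section{Introduction and preliminary results}\label{sec:intro}
\subsection{Introduction}

A basic question about a self-exciting model is whether its activity stays bounded. For the linear process of Hawkes \cite{hawkes}, one number gives the answer. The mass of the kernel is the mean number of events triggered by an event, and the process is stable when this \emph{branching ratio} is less than one (Hawkes and Oakes \cite{HO}). Br\'emaud and Massouli\'e \cite{BM} obtained a sufficient condition of the same kind for nonlinear intensities.

In many systems the events also act on a continuous variable, which decides in turn how much excitation the next event leaves. An example is a noisy oscillator whose phase is reset by each spike and modulates the effect of that spike. Khabou and Talbi \cite{KT} describe such a loop by the Hawkes jump-diffusion
\begin{equation}\label{eq:intro}
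\begin{cases}
\dd X_t=\mu(X_t)\,\dd t+\sigma(X_t)\,\dd W_t+\gamma(X_{t-})\,\dd N_t,\\
\lambda_t=\lambda_\infty+\int_0^{t-}\phi(t-s)\,\nu(X_{s-})\,\dd N_s,
\end{cases}
\end{equation}
where $\lambda$ is the intensity of $N$. Their stability assumption amounts to $\|\phi\|_1\sup|\nu|<1$, which treats every event as if it occurred in the worst state. Their Markov approximation also requires that the intensity be capped or that $\gamma$ and $\nu$ be independent of the state. We keep the whole loop and ask: what is the branching ratio of \eqref{eq:intro}, and can a controller who acts on the diffusion change it?

We know of no earlier answer. Dion, Lemler and L\"ocherbach \cite{DLL} prove ergodicity when $N$ is subcritical and does not depend on $X$. On a finite horizon, Bielecki, Mastrolia and Yan \cite{BMY} obtain moment bounds from a worst-case condition over the actions, while Li, Wang and Xi \cite{LWX} dispense with subcriticality for an autonomous $N$. The closest models are the finite-state ones of Morariu-Patrichi and Pakkanen \cite{MP}. Kimura \cite{kimura} fits a variant that is supercritical in some states. He assesses its stability by averaging over the empirical law of the state, and notes that a proof is missing.

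When $\lambda$ is large, the jumps dominate the motion. The state then follows the iterates of the \emph{jump map} $F(x)=x+\gamma(x)$, perturbed by a noise of size $\lambda^{-1/2}$. This links the question to zero-noise limits of dynamical systems, for which we refer to Kifer \cite{kifer}, Baladi and Young \cite{BY}, and Keller and Liverani \cite{KL}. That theory does not settle it, since here the process sets its own noise level through a memory term. In Section \ref{sec:main} we give an example in which averaging $\nu$ at a constant intensity, however large, predicts the wrong threshold.

In this paper the state lives on the circle, the noise is non-degenerate, $\nu$ is positive, and $\phi$ is non-negative, integrable and of bounded variation. For hyperbolic $F$, we show that the branching ratio is
\[
\|\phi\|_1\,\max_{\pi\in\cP}\int\nu\,\dd\pi .
\]
Here $\cP$ consists of the uniform measures on the attracting cycles of $F$ or, if there is no such cycle, of its absolutely continuous invariant probability. The drift, the volatility and the shape of the kernel do not enter. We also compute the growth rates above the threshold.

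Our second result concerns control. A bounded control of the drift leaves this threshold unchanged. By contrast, an arbitrarily weak control of the volatility can stabilize a supercritical system when $F$ is expanding and the invariant averages of $\nu$ are not all equal. This is related to the control of chaos (Ott, Grebogi and Yorke \cite{OGY}), and to an example of Blank and Keller \cite{BK} in which a noise directed against the map traps it near a cycle. Our controller cannot direct the noise, and chooses only its variance between two positive bounds. As the ratio of these bounds grows, the attainable thresholds approach those given by ergodic optimization (see Jenkinson \cite{jenkinson}).

We do not treat marks, inhibition, or a branching ratio equal to one. For jump maps that are neither hyperbolic nor uniquely ergodic we obtain only bounds. The shift produced by a given range of volatilities is determined up to constant factors, and not exactly.

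Section \ref{sec:intro} ends with the model and its assumptions. Section \ref{sec:avg} reduces stability to an inequality at a frozen intensity. We identify the branching ratio in Section \ref{sec:main} and turn to the control of the volatility in Section \ref{sec:control}. The main proofs are in Section \ref{sec:proofs}, and the supporting ones in Appendices \ref{app:lemmata} and \ref{app:other}.

\medskip\noindent\textbf{Notations.} We write $\T=\R/\mathbb Z$, $\pi(g)=\int g\,\dd\pi$, and $\|\cdot\|$ for the supremum norm. The kernel is extended by zero to negative times. We set $m=\|\phi\|_1$ and $\hat\phi(\rho)=\int_0^\infty e^{-\rho t}\phi(t)\,\dd t$, and we denote by $\|\phi\|_V$ the total variation of $\phi$ on $\R$. The constant $C$ may change from line to line.

\subsection{Preliminary results}

Let $W$ be a Brownian motion and $\Pi$ an independent Poisson measure on $\R_+^2$ with Lebesgue intensity. They generate the augmented filtration $(\cF_t)$. Fix $\bar b\ge0$ and $0<a_-\le a_+$. A \emph{control} is a predictable pair $(b,a)$ with values in $[-\bar b,\bar b]\times[a_-,a_+]$. Given $X_0\in\T$, we consider
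\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=(\mu(X_t)+b_t)\,\dd t+\sqrt{a_t}\,\sigma(X_t)\,\dd W_t+\gamma(X_{t-})\,\dd N_t,\\
N_t=\int_{(0,t]\times\R_+}\mathbf 1_{\theta\le\lambda_s}\,\Pi(\dd s,\dd\theta),\\
\lambda_t=\lambda_\infty+H_{t-},\qquad H_t=\int_{[0,t]}\phi(t-s)\,\nu(X_{s-})\,\dd N_s .
\end{cases}
\end{equation}
The uncontrolled model corresponds to $\bar b=0$ and $a_-=a_+=1$. The following holds throughout.

\begin{Assumption}\label{ass}
The jump map $F(x)=x+\gamma(x)$ is a continuous map of $\T$ to itself, of any degree. The functions $\mu$ and $\nu$ are Lipschitz on $\T$, with $0<\nu\le1$. The function $\sigma$ is positive and $C^1$ on $\T$, and $\lambda_\infty>0$. The kernel $\phi$ is non-negative, integrable, right-continuous and of bounded variation.
\end{Assumption}

Let $T_1<T_2<\cdots$ be the jump times of $N$, and let $V_t$ be the variation of $H$ on $[0,t]$. Put $\Lambda_t=\int_0^t\lambda_s\,\dd s$ and $A_t=\int_{[0,t]}\nu(X_{s-})\,\dd N_s$. All these processes vanish at negative times. Fubini's theorem gives
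\begin{equation}\label{eq:basic}
\Lambda_t=\lambda_\infty t+\int_0^t\phi(r)A_{t-r}\,\dd r,\qquad
H_t=\int A_{t-r}\,\dd\phi(r),\qquad
V_t-V_s\le\int(A_{t-r}-A_{s-r})\,|\dd\phi|(r).
\end{equation}

\begin{Proposition}\label{prop:exist}
For every control, \eqref{eq:model} has a unique solution on $\R_+$. Each $N_t$ has moments of all orders, and $N_t/\Lambda_t\to1$ almost surely.
\end{Proposition}
\begin{proof}
Between jumps, $X$ solves an equation with Lipschitz coefficients and $\lambda$ is a known function of time. The solution is therefore built jump by jump. Since $\lambda_t\le\lambda_\infty+\|\phi\|N_{t-}$, the process $N$ is dominated by a linear birth process. This excludes explosion and gives the moments. The last claim is the strong law for the martingale $N-\Lambda$, whose bracket $\Lambda$ tends to infinity.
\end{proof}

We call the system \emph{stable} if $\sup_t\E\lambda_t<\infty$ and $N_t=O(t)$ almost surely. We call it \emph{unstable} if $\liminf_{t\to\infty}t^{-1}\log N_t>0$ almost surely.

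The $C^2$ change of variable $x\mapsto\int_0^x\sigma^{-1}/\int_0^1\sigma^{-1}$ makes $\sigma$ constant. It conjugates $F$, preserves all the notions used below, and multiplies $a_-$ and $a_+$ by the same factor. In Section \ref{sec:avg} and in the proofs we may thus assume that the continuous part of $X$ is
\[
\dd X^c_t=\beta_t\,\dd t+\sqrt{a_t}\,\dd W_t,\qquad\text{with $\beta$ bounded and predictable.}
\]

\section{Averaging at high intensity}\label{sec:avg}

Freeze the intensity at a value $\ell$ and measure time in events. Without its drift, the generator of $X$ becomes
\[
\cG^a_\ell u=\frac{a}{2\ell}\,u''+u\circ F-u .
\]
We use it to build perturbed test functions, in the sense of Kushner \cite{kushner}. These may grow with $\ell$, which is needed when $F$ has expanding parts.

\begin{Definition}
Let $g\in C(\T)$ and $c\in\R$. A \emph{corrector} for $(g,c)$ is a family $u_\ell\in C^2(\T)$, defined for large $\ell$, such that
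\begin{gather}
\|u_\ell\|+\ell^{-1/2}\|u_\ell'\|\le C\ell^{1/8},\label{eq:size}\\
\limsup_{\ell\to\infty}\ \max_{x\in\T}\ \max_{a\in[a_-,a_+]}\big(\cG^a_\ell u_\ell+g\big)(x)\le c.\label{eq:corr}
\end{gather}
For a \emph{feedback corrector}, \eqref{eq:corr} is required only at $a=a_\ell(x)$, where each $a_\ell:\T\to[a_-,a_+]$ is Lipschitz. Either kind is \emph{regular} if also $\|u_\ell\circ F-u_\ell\|+\ell^{-1/2}\|u'_\ell\|\le C$.
\end{Definition}

We track the intensity with an integer-valued process $J$. It starts at $0$ and stays constant until $|\sqrt{H_t}-J_{t-}|\ge1$, when it is reset to an integer nearest to $\sqrt{H_t}$. Thus $|\sqrt H-J|<1$ at all times. The process $\sqrt H$ moves by at least $1/2$ between resets, so the resets do not accumulate.

Every control is called \emph{compatible} with a corrector. The control compatible with a feedback corrector is
\begin{equation}\label{eq:feedback}
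b_t=0,\qquad a_t=a_{J_{t-}^2}(X_{t-}),
\end{equation}
with $a_\ell=a_+$ for small $\ell$. The closed-loop equation has Lipschitz coefficients between jumps and resets, so it has a unique strong solution.

\begin{Proposition}\label{prop:avg}
Take a corrector or a feedback corrector for $(g,c)$, and a compatible control. For every $\eta>0$ there are a constant $C_\eta$ and a martingale $M$ such that, for all $0\le s\le t$,
\begin{equation}\label{eq:avg}
\int_{(s,t]}g(X_{r-})\,\dd N_r\le(c+\eta)(\Lambda_t-\Lambda_s)+\eta(H_s+V_t-V_s)+C_\eta(1+t-s)+M_t-M_s .
\end{equation}
Almost surely, for all large $t$,
\begin{equation}\label{eq:avgas}
\int_{(0,t]}g(X_{r-})\,\dd N_r\le(c+\eta)\Lambda_t+C_\eta t .
\end{equation}
If the corrector is regular then, for each $s$, with conditional probability at least $1/2$ given $\cF_s$, inequality \eqref{eq:avg} holds for all $t\ge s$ without the term $M_t-M_s$.
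\end{Proposition}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

\begin{Theorem}\label{thm:crit}
Both statements below apply to correctors and to feedback correctors, under any compatible control.
\begin{enumerate}
\item[(i)] If $(\nu,c)$ has a corrector and $mc<1$, the system is stable.
\item[(ii)] If $(-\nu,-c)$ has a regular corrector and $mc>1$, the system is unstable.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{app:crit}.
\end{proof}

Let $\underline\nu$ and $\overline\nu$ be the minimum and the maximum of $\pi(\nu)$ over the $F$-invariant probabilities $\pi$.

\begin{Corollary}\label{cor:bounds}
Under every control, the system is stable if $m\overline\nu<1$ and unstable if $m\underline\nu>1$.
\end{Corollary}
\begin{proof}
We use a standard device of ergodic optimization. Let $S_k=\sum_{i<k}\nu\circ F^i$ and $h=\frac1n\sum_{k<n}S_k$, so that $h\circ F-h+\nu=S_n/n$. Limits of empirical measures of long orbit segments are invariant, hence $\limsup_n\max S_n/n\le\overline\nu$. Given $c>\overline\nu$, take $n$ large. A smooth approximation of $h$, used for all $\ell$, is then a regular corrector for $(\nu,c)$. The same argument applies to $-\nu$, and Theorem \ref{thm:crit} concludes.
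\end{proof}

The two bounds meet when $F$ is uniquely ergodic. For instance, a constant irrational jump $\gamma$ gives the branching ratio $m\int_0^1\nu(x)\,\dd x$.

\section{The branching ratio of Hawkes jump-diffusions}\label{sec:main}

Let $F$ be $C^2$. A cycle $O$ of period $p$ is \emph{attracting} if $|(F^p)'|<1$ on $O$. The map is \emph{hyperbolic} if it has finitely many attracting cycles and, for some $\kappa>1$,
\[
|(F^n)'|\ge C^{-1}\kappa^n\quad\text{for all }n,\ \text{on the complement $K$ of their basins.}
\]
The set $K$ is compact and $F^{-1}(K)=K$. Hyperbolic maps form an open subset of $C^2(\T,\T)$, see \cite{dMvS}. This subset is dense by the theorem of Kozlovski, Shen and van Strien \cite{KSS}.

If $F$ has attracting cycles, let $\cP$ be the set of uniform probabilities $\pi_O$ on them. Otherwise $K=\T$ and $F$ is called \emph{expanding}. It then has a unique absolutely continuous invariant probability $\pi_F$, which is mixing, and we put $\cP=\{\pi_F\}$. In both cases $\cP$ is the set of physical measures of $F$. Define
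\[
\nu^*=\max_{\pi\in\cP}\pi(\nu).
\]
When $m\pi(\nu)>1$, let $\rho_\pi>0$ be the root of $\pi(\nu)\hat\phi(\rho)=1$, and consider the event
\[
E_\pi=\Big\{\frac1n\sum_{k\le n}\delta_{X_{T_k-}}\to\pi\ \text{weakly, and }\ \frac1t\log N_t\to\rho_\pi\Big\}.
\]

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $F$ be hyperbolic. Suppose that $F$ has an attracting cycle or that $a_-=a_+$. Then, for every initial state and every control:
\begin{enumerate}
\item[(i)] If $m\nu^*<1$, the system is stable.
\item[(ii)] For every $\pi\in\cP$ with $m\pi(\nu)>1$, the event $E_\pi$ has positive probability.
\item[(iii)] If $m\nu^*>1$ and no $\pi\in\cP$ satisfies $m\pi(\nu)=1$, then one of these events occurs almost surely. In particular, the system is unstable.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Sections \ref{sec:attr} and \ref{sec:exp}.
\end{proof}

To illustrate the result, take $\mu=0$, $\sigma=1$, no control, and
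\begin{equation}\label{eq:example}
\nu(x)=\tfrac15\,(3-2\cos2\pi x).
\end{equation}
The worst-case condition reads $m<1$. Let $0<s<1/(4\pi)$.
\begin{itemize}
\item For $\gamma(x)=-s\sin2\pi x$, the only attracting cycle is $\{0\}$. The critical mass is $5$, however small the jumps are.
\item For $\gamma(x)=-s\sin4\pi x$, the attracting cycles are $\{0\}$ and $\{1/2\}$, and the critical mass is $1$. If $N$ had a constant intensity, the invariant law of $X$ would be symmetric under $x\mapsto x+1/2$. The average of $\nu$ would be $3/5$, which suggests the wrong value $5/3$. In fact the rising intensity locks the state near $1/2$.
\item For $\gamma(x)=x$, the measure $\pi_F$ is Lebesgue measure and the critical mass is $5/3$.
\end{itemize}

\begin{Remark}
Let $\phi^n\to\phi$ in $\mathbb L^1(\R_+)$ be non-negative sums of decaying exponentials, so that the corresponding systems have Markov lifts as in \cite{KT}. The masses and the Laplace transforms converge. Hence, in cases (i) and (iii) of Theorem \ref{thm:main}, these systems are in the same regime as the original one for large $n$, and their rates $\rho_\pi$ converge.
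\end{Remark}

\section{Application to stabilization by the volatility}\label{sec:control}

Among hyperbolic maps, Theorem \ref{thm:main} and Corollary \ref{cor:bounds} leave one case in which control may matter: $F$ is expanding, $\underline\nu<\overline\nu$ and $a_-<a_+$. We measure the strength of the control by
\[
\delta=\frac{a_+-a_-}{a_++a_-}\in[0,1).
\]

\begin{Theorem}\label{thm:control}
Let Assumption \ref{ass} hold, let $F$ be $C^2$ and expanding, and suppose that $\underline\nu<\overline\nu$. There are constants $0<c_1\le c_2$, depending only on $(F,\nu,\sigma)$, with the following properties.
\begin{enumerate}
\item[(i)] Every control is stable if $m(\pi_F(\nu)+c_2\delta)<1$. Every control is unstable if $m(\pi_F(\nu)-c_2\delta)>1$.
\item[(ii)] Some control is stable if $m(\pi_F(\nu)-c_1\delta)<1$. Some control is unstable if $m(\pi_F(\nu)+c_1\delta)>1$.
\item[(iii)] If $m\underline\nu<1$, some control is stable as soon as $a_-/a_+$ is small enough. If $m\overline\nu>1$, some control is unstable as soon as $a_-/a_+$ is small enough. The required bound on $a_-/a_+$ depends only on $(F,\nu,\sigma,m)$.
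\end{enumerate}
The controls in (ii) and (iii) are feedbacks of the form \eqref{eq:feedback} and do not use the drift.
\end{Theorem}
\begin{proof}
See Section \ref{sec:proofcontrol}.
\end{proof}

For every $\delta>0$ there is thus an open interval of masses around $1/\pi_F(\nu)$ on which the controller can make the same system either stable or unstable. By (i), the shift has exact order $\delta$ as $\delta\to0$. By Corollary \ref{cor:bounds}, the limits $1/\underline\nu$ and $1/\overline\nu$ in (iii) cannot be improved.

In example \eqref{eq:example} with $\gamma(x)=x$, we have $\underline\nu=\nu(0)=1/5$. No bounded drift stabilizes a kernel of mass greater than $5/3$. A wide enough range of volatilities stabilizes any kernel of mass less than $5$.

The two controls differ because they act on different scales. Between two events the drift moves the state by about $1/\lambda$, while the noise moves it by about $1/\sqrt\lambda$. By lowering the volatility on a well chosen set, which varies on the second scale, the controller makes the next event more likely to occur in that set. The map then magnifies this bias to a macroscopic one.

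\section{Proofs of the main results}\label{sec:proofs}

For hyperbolic $F$ we fix an adapted smooth metric on $\T$. In this metric $|F'|>1$ on $K$ and $|F'|<1$ on the attracting cycles. Its distance $d$ is equivalent to the usual one. We use \emph{bounded distortion} in its standard form: if the intervals $F^k(I)$, $k<j$, lie in a compact set where $F'\ne0$ and have bounded total length, then $(F^j)'$ varies on $I$ by a bounded factor.

\subsection{Proof of Theorem \ref{thm:main} when there is an attracting cycle}\label{sec:attr}

\begin{Lemma}\label{lem:attr}
For every $g\in C(\T)$, the pair $(g,\max_{\pi\in\cP}\pi(g))$ has a corrector.
\end{Lemma}
\begin{proof}
\emph{Step 1. A discounted problem.} For continuous $f$, the equation $w-\max_a\frac a{2\ell}w''=f$ can be written
\[
w''=2\ell\big((w-f)^+/a_+-(w-f)^-/a_-\big).
\]
This is the Euler equation of a strictly convex coercive functional, so it has a unique $C^2$ solution. By the maximum principle, $f\mapsto w$ is $1$-Lipschitz in the supremum norm. Put $q=\ell^{-1/8}$. The contraction principle gives $u\in C^2(\T)$ with
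\[
u-\max_a\frac a{2\ell}u''=g+(1-q)\,u\circ F,\qquad\text{that is,}\qquad \max_a\cG^a_\ell u+g=q\,u\circ F .
\]
We have $\|u\|\le\|g\|/q$ and $\|u''\|\le C\ell/q$, and \eqref{eq:size} follows by interpolation.

Let $a(x)$ be a Borel maximizer and let $R=R^a_\ell$ be the Markov kernel of Lemma \ref{lem:res}. Iterating the equation gives
\begin{equation}\label{eq:disc}
q\,u(x)=q\sum_{k\ge0}(1-q)^k\,\E g(Y_k),\qquad Y_0\sim R(x,\cdot),\quad Y_{k+1}\sim R(F(Y_k),\cdot).
\end{equation}
By the same lemma, the errors $e_k=d(Y_{k+1},F(Y_k))$ satisfy
\begin{equation}\label{eq:tail}
\PP(e_k>r\ell^{-1/2}\mid Y_k)\le Ce^{-r/C}.
\end{equation}

\emph{Step 2. Geometry of $K$.} If $K$ is empty, set $Q=\T$ and go to Step 4. Otherwise choose a small $d_0>0$ and $\kappa>1$ such that $|F'|\ge\kappa$ within distance $2d_0$ of $K$. Set $Q=\{d(\cdot,K)\ge d_0\}$. For $x\notin Q$, the open ball of center $x$ and radius $d(x,K)$ is expanded by $\kappa$, and its image misses $K$. Hence
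\begin{equation}\label{eq:repel}
d(F(x),K)\ge\kappa\,d(x,K)\qquad(x\notin Q).
\end{equation}

The set $K$ contains no interval, since the iterates of such an interval would stay in $K$ and eventually cover $\T$. By compactness, every interval of length $d_0$ contains a subinterval of fixed length that misses $K$. Given a shorter interval $I$ that meets $K$, iterate it until its length first reaches $d_0$, and pull this subinterval back with bounded distortion. We find $\beta_0\in(0,1/2]$ such that every short interval $I$ contains a point at distance at least $\beta_0|I|$ from $K$.

\emph{Step 3. Escape from $K$.} Fix $\kappa'\in(1,\kappa)$. By \eqref{eq:tail}, we can choose $L$ so large that, from any state at time $k$, the event
\[
e_{k+i}\le(\kappa-\kappa')\,\kappa'^{\,i}L\ell^{-1/2}\quad\text{for all }i\ge0
\]
has probability at least $1/2$. If $d(Y_k,K)\ge L\ell^{-1/2}$, then on this event \eqref{eq:repel} gives $d(Y_{k+i},K)\ge\kappa'^{\,i}L\ell^{-1/2}$ until the chain enters $Q$. This takes at most $C\log\ell$ steps.

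Apply Step 2 to the interval of length $2L\ell^{-1/2}/\beta_0$ centered at $F(Y_{k-1})$. With the lower bound of Lemma \ref{lem:res}, it shows that $d(Y_k,K)\ge L\ell^{-1/2}$ with conditional probability at least some $p>0$, independent of $\ell$ and $Y_{k-1}$. By the Markov property, the chain enters $Q$ before step $\ell^{1/16}$ with probability tending to one, uniformly in $x$.

\emph{Step 4. Conclusion.} By \eqref{eq:tail}, with probability tending to one, $e_k\le\ell^{-1/4}$ for all $k\le\ell$. The set $Q$ is a compact subset of the basins. So, given $\eta>0$ and for large $\ell$, a sequence that starts in $Q$ and has such errors follows one attracting cycle within distance $\eta$ after a number of steps that depends only on $\eta$. In \eqref{eq:disc}, the indices $k<2\ell^{1/16}$ and $k>\ell$ have total weight $o(1)$. Therefore $\limsup_\ell\max_x q\,u(x)\le\max_{\pi\in\cP}\pi(g)$, which is \eqref{eq:corr}.
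\end{proof}

Part (i) follows from Lemma \ref{lem:attr} and Theorem \ref{thm:crit}. For the other parts we show that a supercritical cycle can hold the state forever. We shall use that $W$ is still a Brownian motion in the filtration $\cF_t\vee\sigma(\Pi)$.

\begin{Lemma}\label{lem:trap}
Let $O$ be an attracting cycle with $m\pi_O(\nu)>1$. There are a closed neighborhood $U_O$ of $O$ and $p_0>0$ such that, for every finite stopping time $\tau$,
\[
\PP(E_{\pi_O}\mid\cF_\tau)\ge p_0\quad\text{on }\{X_\tau\in U_O\}.
\]
\end{Lemma}
\begin{proof}
Choose positive $\eta,\rho,t_0$ such that $c=\pi_O(\nu)-\eta$ satisfies $c\int_0^{t_0}e^{-\rho t}\phi(t)\,\dd t>1$. Choose $r>0$ and $q\in(0,1)$ such that the closed balls of radius $r$ around the points $o\in O$ are disjoint and, on each of them,
\[
d(F(x),F(o))\le q\,d(x,o),\qquad\nu(x)\ge\nu(o)-\eta .
\]
Set $U_O=\{d(\cdot,O)\le qr\}$. We take $\tau$ as the origin of time and ignore the earlier events, which can only raise the intensity. Let $\zeta$ be the first time at which $d(X,O)\ge r$.

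Let $f(t)=Le^{\rho t}$ with $L$ large. Let $N^*$ count the points of $\Pi$ that lie below $\lambda_\infty$ up to time $t_0$, and below $f$ afterwards. Consider the events
\begin{align*}
G&=\Big\{\big|N^*_t-\textstyle\int_0^tf\big|\le f(t)^{3/4}\ \text{for all }t\ge0\Big\},\\
G'&=\big\{X^c\text{ oscillates by at most }f(t)^{-1/16}\text{ on }[t,t+3f(t)^{-1/4}],\ \text{for all }t\ge0\big\}.
\end{align*}
With positive probability, $N^*$ stays within $2$ of $\int_0^tf$ on $[0,t_0]$. Independently, by Doob's inequality, the compensated increment of $N^*$ after $t_0$ stays within $f^{3/4}/2$, except with probability at most $C\sum_nf(n)^{-1/2}$. So $\PP(G)>0$ for large $L$. Given $\cF_\tau$ and $\Pi$, the exponential inequality for continuous martingales bounds the probability that $G'$ fails by
\[
C\sum_nf(n)^{1/4}\exp\big(-f(n)^{1/8}/C\big),
\]
which is less than $1/2$ for large $L$. Hence $\PP(G\cap G'\mid\cF_\tau)\ge\PP(G)/2=:p_0$.

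We now work on $G\cap G'$. Before $\zeta$, the events occur in the balls around $O$ in cyclic order. The partial sums of $\nu(o)-\pi_O(\nu)$ along the cycle are bounded, so a summation by parts gives
\[
\lambda_t\ge c\int_{(0,t)}\phi((t-s)-)\,\dd N_s-C\qquad(t\le\zeta).
\]
Let $t_0<t\le\zeta$ and suppose that all points of $N^*$ before $t$ are events of $N$. Integrating by parts on $G$, we get
\[
\lambda_t\ge c\int_0^t\phi(t-s)f(s)\,\dd s-Cf(t)^{3/4}-C\ge f(t)
\]
for large $L$. The points of $N^*$ up to $t_0$ are events because $\lambda\ge\lambda_\infty$. By induction, all points of $N^*$ up to $\zeta$ are events.

On $G$, each interval $(t,t+3f(t)^{-1/4}]$ contains a point of $N^*$. Thus, up to $\zeta$, the state moves by at most $Cf(T)^{-1/16}<(1-q)r$ between an event at time $T$ (or $T=0$) and the next one. It therefore stays strictly inside its ball, and each jump returns it to $U_O$. This proves that $\zeta=\infty$. Moreover,
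\[
d(X_{T_{k+1}},O)\le q\,d(X_{T_k},O)+o(1),
\]
so the state converges to the cycle. The empirical measures converge to $\pi_O$, hence $A_t/\Lambda_t\to\pi_O(\nu)$. Lemma \ref{lem:growth} gives the growth rate.
\end{proof}

It remains to bring the state to $U_O$. For an integer $n$, set
\[
\Theta_n=\lambda_\infty+\int_n^{n+1}\!\!\int_{[0,n]}\phi(t-s)\,\dd A_s\,\dd t,\qquad\text{so that}\qquad\sum_{i<n}\Theta_i\le\lambda_\infty n+mN_n .
\]
Given $\cF_n$, there is no event in $(n,n+1]$ with probability $e^{-\Theta_n}$, and this is decided by $\cF_n$ and $\Pi$. Given these, $X^c$ oscillates by at least $1$ on $[n,n+1]$ with probability at least some $p_1>0$. Indeed, its drift is bounded and its martingale part is a Brownian motion run for a time at least $a_-$. Thus
\begin{equation}\label{eq:visit}
\PP\big(X\text{ visits all of $\T$ during }[n,n+1]\mid\cF_n\big)\ge p_1e^{-\Theta_n}.
\end{equation}
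Taking $n=0$ and applying Lemma \ref{lem:trap} proves (ii).

For (iii), let $U$ be the union of the sets $U_O$ over the supercritical cycles. Take a continuous $g$ with $0\le g\le\nu$ that vanishes on these cycles and equals $\nu$ outside the interior of $U$. Since no cycle is critical, $m\max_{\pi\in\cP}\pi(g)<1$.

On the event that $X$ eventually avoids $U$, we have $A_t=\int_0^tg(X_{s-})\,\dd N_s+O(1)$. Lemma \ref{lem:attr}, inequality \eqref{eq:avgas} and the bound $\Lambda_t\le\lambda_\infty t+mA_t$ then give $N_t=O(t)$, and so $\liminf\Theta_n<\infty$. By \eqref{eq:visit} and the conditional Borel--Cantelli lemma, this event is null.

The first time $\tau_n\ge n$ at which $X\in U$ is therefore finite. If $E$ is the union of the events $E_\pi$, Lemma \ref{lem:trap} bounds $\PP(E\mid\cF_{\tau_n})$ from below, uniformly in $n$. L\'evy's zero--one law yields $\PP(E)=1$. \qed

\subsection{Proof of Theorem \ref{thm:main} when $F$ is expanding}\label{sec:exp}

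Let $g$ be Lipschitz, and put $\bar a=(a_-+a_+)/2$ and $\eps^2=\bar a/(2\ell)$. Lemma \ref{lem:poisson} provides $u$, $c_\eps$ and $D=\eps^2u''$, with $\|D\|\le B$, such that
\begin{equation}\label{eq:linear}
\cG^a_\ell u+g=c_\eps+(a/\bar a-1)D\le c_\eps+B\delta\qquad(a_-\le a\le a_+).
\end{equation}
By the bounds in that lemma, $u$ is a regular corrector for $(g,\pi_F(g)+B\delta)$.

Here $\delta=0$. Theorem \ref{thm:crit} gives (i), and it gives instability when $m\pi_F(\nu)>1$. In the latter case $t=o(\Lambda_t)$. Applying \eqref{eq:avgas} to $g$ and $-g$, we obtain $\Lambda_t^{-1}\int_0^tg(X_{s-})\,\dd N_s\to\pi_F(g)$ almost surely. A countable dense family of functions $g$ gives the convergence of the empirical measures, and Lemma \ref{lem:growth} gives the rate. Hence $\PP(E_{\pi_F})=1$. \qed

\subsection{Proof of Theorem \ref{thm:control}}\label{sec:proofcontrol}

Throughout, $g$ is either $\nu$ or $-\nu$. By Theorem \ref{thm:crit}, it suffices to build regular correctors. Part (i) follows from \eqref{eq:linear}.

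\medskip\noindent\emph{Proof of (ii).} With the notation of \eqref{eq:linear}, choose the Lipschitz feedback
\[
a(x)=\bar a\Big(1-\frac{\delta D(x)}{2B}\Big)\in[a_-,a_+]\cap[\bar a/2,3\bar a/2].
\]
Then $\cG^a_\ell u+g=c_\eps-\frac\delta{2B}D^2$. This gain vanishes at some points, so we spread it out. Let $z=R^a_\ell(D^2)$, which is $C^2$ and satisfies $\cG^a_\ell z=z\circ F-D^2$. We have $0\le z\le B^2$ and $\eps^2\|z''\|\le C$, hence $\eps\|z'\|\le C$. Lemma \ref{lem:res} and the last statement of Lemma \ref{lem:poisson} give
\[
z\ge\tfrac13R^{\bar a/2}_\ell(D^2)\ge z_0>0,
\]
where $z_0$ depends only on $F$ and $g$. Therefore
\[
\cG^a_\ell\Big(u-\frac\delta{2B}z\Big)+g=c_\eps-\frac\delta{2B}\,z\circ F\le c_\eps-\frac{z_0}{2B}\,\delta .
\]
This is a regular feedback corrector for $(g,\pi_F(g)-z_0\delta/(2B))$.

\medskip\noindent\emph{Proof of (iii).} For an expanding map, the measures $\pi_O$ carried by cycles are dense among invariant probabilities (Sigmund \cite{sigmund}). Fix a cycle $O$ and put $\eta=\sqrt{a_-/a_+}$. It is enough to build a regular feedback corrector for $(g,\pi_O(g)+C\eta)$, with $C$ depending only on $(F,g,O)$.

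Call the components of $\T\setminus F^{-n}(O)$ the cells of generation $n$. The map $F$ sends each cell of generation $n\ge1$ diffeomorphically onto a cell of generation $n-1$, which is longer in the adapted metric. Let $h$ be small. Start from generation $0$, and subdivide every cell longer than $h$ into the cells of the next generation, until none is left. Let $\Gamma$ be the finite set of endpoints obtained.

The image of a subdivided cell of generation $n\ge1$ is also subdivided, so $F(\Gamma)\subset\Gamma$. By bounded distortion, the components of $\T\setminus\Gamma$ have length comparable to $h$. Their generations are at most $C\log(1/h)$.

Define $v$ on $\Gamma$ by
\[
v\circ F-v+g=\pi_O(g).
\]
This equation can be solved on $O$, and it then determines $v$ on the preimages. We have $|v|\le C\log(1/h)$. If $x$ and $y$ are the endpoints of a component $I$ of generation $n$, then
\[
|v(x)-v(y)|\le C\sum_{k<n}|F^k(I)|+2\max_O|v|\le C .
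\]
Extend $v$ to each component as the quadratic function with $v''=-h^{-2}$ and the given values at the endpoints. Then $v$ is $C/h$-Lipschitz. So is $v\circ F-v+g-\pi_O(g)$, which vanishes on $\Gamma$.

Let $u$ be the convolution of $v$ with a smooth mollifier supported in $[-\eta h,\eta h]$, and let $\varrho(x)$ be the usual distance from $x$ to $\Gamma$. Then $\|u-v\|\le C\eta$ and $\|u'\|\le C/h$. Moreover,
\[
|u\circ F-u+g-\pi_O(g)|\le C(\eta+\varrho/h)\le C_1,\qquad \|u''\|\le\frac C{\eta h^2},\qquad u''=-\frac1{h^2}\ \text{ on }\{\varrho\ge\eta h\}.
\]
Choose $h^2=a_+/(2C_1\ell)$. Take $a=a_-$ on $\{\varrho\le\eta h\}$ and $a=a_+$ on $\{\varrho\ge2\eta h\}$, and let $a$ be affine in $\varrho$ in between. We obtain
\[
\cG^a_\ell u+g-\pi_O(g)\le
\begin{cases}
C\eta+C\,a_-/(a_+\eta)&\text{if }\varrho\le\eta h,\\
C\eta&\text{if }\eta h\le\varrho\le2\eta h,\\
0&\text{if }\varrho\ge2\eta h.
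\end{cases}
\]
Since $a_-/a_+=\eta^2$, this is the required corrector. \qed

\appendix
\section{Technical lemmata}\label{app:lemmata}

\begin{Lemma}\label{lem:growth}
On any path along which $A_t/\Lambda_t\to c$ with $mc>1$, we have $t^{-1}\log\Lambda_t\to\rho_c$, where $c\hat\phi(\rho_c)=1$.
\end{Lemma}
\begin{proof}
Let $\rho>\rho_c$ and choose $\eta>0$ with $(c+\eta)\hat\phi(\rho)<1$. By \eqref{eq:basic}, the quantity $y_t=\sup_{s\le t}e^{-\rho s}\Lambda_s$ satisfies $y_t\le C+(c+\eta)\hat\phi(\rho)y_t$, so it is bounded.

Let $0<\rho<\rho_c$ and choose $\eta,t_0$ with $(c-\eta)\int_0^{t_0}e^{-\rho r}\phi(r)\,\dd r>1$. For large $t$ we have $\Lambda_t\ge(c-\eta)\int_0^{t_0}\phi(r)\Lambda_{t-r}\,\dd r$. Take $\eta'>0$ such that $\Lambda_t>\eta'e^{\rho t}$ on a late window of length $t_0$. By continuity, this inequality can never fail afterwards.
\end{proof}

\begin{Lemma}\label{lem:res}
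Let $a:\T\to[a_1,a_2]\subset(0,\infty)$ be Borel. For bounded $f$, the equation $w-\frac a{2\ell}w''=f$ has a unique solution $w=R^a_\ell f$ in $W^{2,\infty}(\T)$. The operator $R^a_\ell$ is a Markov kernel, and
\[
\frac{a_1}{a_2}R^{a_1}_\ell f\le R^a_\ell f\le\frac{a_2}{a_1}R^{a_2}_\ell f\qquad(f\ge0).
\]
For constant $a$, it is the convolution with $(2\eps)^{-1}e^{-|x|/\eps}$, where $\eps^2=a/(2\ell)$.
\end{Lemma}
\begin{proof}
After division by $a$, existence and uniqueness follow from the Lax--Milgram theorem, and positivity from the maximum principle. The formula for constant $a$ is a direct computation. For $f\ge0$ we have $w\ge0$, hence
\[
\frac w{a_2}-\frac f{a_1}\le\frac{w''}{2\ell}\le\frac w{a_1}-\frac f{a_2}.
\]
The maximum principle for constant coefficients gives the two bounds.
\end{proof}

\begin{Lemma}\label{lem:poisson}
Let $F$ be $C^2$ and expanding, and let $g$ be Lipschitz. For small $\eps>0$ there are $u\in C^2(\T)$ and a constant $c_\eps$, with $c_\eps\to\pi_F(g)$ as $\eps\to0$, such that
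\[
\eps^2u''+u\circ F-u+g=c_\eps .
\]
With $D=\eps^2u''$, we have $\|u\|\le B\log(1/\eps)$ and $\|u\circ F-u\|+\eps\|u'\|+\|D\|\le B$.

If the invariant averages of $g$ are not all equal, there is $r\ge1$ such that $\int_ID^2\ge\eps/r^3$ for every interval $I$ of length $r\eps$. The constants $B$ and $r$ depend only on $F$ and $g$.
\end{Lemma}
\begin{proof}
\emph{Step 1. Construction.} Let $Z_0,Z_1,\dots$ be independent with density $\frac12e^{-|z|}$, and put
\[
Y_0=x+\eps Z_0,\qquad Y_{k+1}=F(Y_k)+\eps Z_{k+1}.
\]
The densities of this chain evolve under $\cL_\eps=R\cL$. Here $\cL$ is the transfer operator of $F$ and $R$ is the convolution with the law of $\eps Z_0$.

We use the following case of the theorem of Keller and Liverani \cite{KL}. Suppose that $\cL$ has a spectral gap on $BV$, that the $\cL_\eps$ satisfy a Lasota--Yorke inequality with uniform constants, and that $\|(\cL_\eps-\cL)p\|_1\le C\eps\|p\|_{BV}$. Then, for small $\eps$, there is an invariant density $p_\eps$, which converges in $\mathbb L^1$ to that of $\pi_F$. Moreover, for some $\vartheta<1$ and every probability density $p$,
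\begin{equation}\label{eq:gap}
\|\cL_\eps^kp-p_\eps\|_1\le C\vartheta^k\|p\|_{BV}.
\end{equation}

The gap is classical for expanding circle maps. If $\omega$ is the density of the adapted metric, the seminorm $[p]=\int|\dd p|/\omega$ satisfies $[\cL p]\le\kappa_1^{-1}[p]+C\|p\|_1$ for some $\kappa_1>1$, and $[Rp]\le(1+C\eps)[p]$. Also $\|Rp-p\|_1\le C\eps[p]$. The hypotheses therefore hold. Set
\[
c_\eps=\int g\,p_\eps,\qquad u(x)=\sum_{k\ge0}\big(\E g(Y_k)-c_\eps\big).
\]
Then $u=R(g-c_\eps+u\circ F)$, which is the stated equation.

\emph{Step 2. Comparison with a Birkhoff sum.} Define
\[
n_\eps(x)=\min\{n:\eps|(F^n)'(x)|\ge1\},\qquad S_n(x)=\sum_{k<n}\big(g(F^kx)-c_\eps\big).
\]
We claim that, uniformly in $x$ and $\eps$,
\begin{equation}\label{eq:birk}
u(x)=S_{n_\eps(x)}(x)+O(1).
\end{equation}
Lift $F$ to a diffeomorphism of $\R$ and write $n=n_\eps(x)$. Since $F^{-k}$ is $C\kappa^{-k}$-Lipschitz, a telescoping sum gives
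\[
|F^{-k}(Y_k)-x|\le C\eps\,\Xi,\qquad\Xi=\sum_{j\ge0}\kappa^{-j}|Z_j|.
\]
The variable $\Xi$ has moments of all orders. By bounded distortion on the preimage of the unit neighborhood of $F^kx$, for $k\le n$,
\[
1\wedge|Y_k-F^kx|\le C\eps\,\Xi\,|(F^k)'(x)|\le C\,\Xi\,\kappa^{k-n}.
\]
It follows that
\begin{equation}\label{eq:shadow}
\sum_{k\le n}1\wedge|Y_k-F^kx|\le C+C\log(1+\Xi).
\end{equation}
Hence the first $n$ terms of $u(x)$ add up to $S_n(x)+O(1)$.

Given $Z_1,\dots,Z_n$, we have $Y_n=\Phi(Y_0)$ for a diffeomorphism $\Phi$ of $\R$. Since $\log|F'|$ is Lipschitz and periodic, \eqref{eq:shadow} gives
\[
\prod_{k\le i<n}|F'(Y_i)|\ge C^{-1}(1+\Xi)^{-C}\,|(F^{n-k})'(F^kx)|\qquad(0\le k<n).
\]
By the chain rule, both $1/(\eps|\Phi'|)$ and $|\Phi''|/\Phi'^2$ are at most $C(1+\Xi)^C$ at $Y_0$. The density $p$ of $Y_0$ satisfies $|p'|=p/\eps$. After a change of variables, the variation of the density of $Y_n$ is thus at most
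\[
\E\Big[\frac1{\eps|\Phi'(Y_0)|}+\frac{|\Phi''(Y_0)|}{\Phi'(Y_0)^2}\Big]\le C .
\]
By \eqref{eq:gap}, the remaining terms of $u(x)$ add up to $O(1)$. This proves \eqref{eq:birk}.

We have $n_\eps\le C\log(1/\eps)$ and $|n_\eps\circ F-n_\eps|\le C$. The bounds on $u$ and $u\circ F-u$ follow, and the equation gives the bound on $D$.

\emph{Step 3. Oscillations.} Let $I$ have length $r\eps\le1$, with $r\ge1$. Let $j$ be the first time at which the lifted interval $F^j(I)$ has length at least $1$. On $I$, the sum $S_j$ varies by $O(1)$ and $|(F^j)'|$ is comparable to $1/(r\eps)$. For $x\in I$ and $y=F^jx$, we thus have $n_\eps(x)=j+n_{1/r}(y)+O(1)$. By \eqref{eq:birk},
\begin{equation}\label{eq:osc}
u(x)=\mathrm{const}+S_{n_{1/r}(y)}(y)+O(1),
\end{equation}
with an error bounded independently of $r$. The point $y$ covers the whole circle, and $n_{1/r}$ lies between $C^{-1}\log r$ and $C(1+\log r)$. So $u$ oscillates by at most $C(1+\log r)$ on $I$. Taking $r=1$ and using $\|D\|\le C$ gives $\eps\|u'\|\le C$.

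Suppose now that the invariant averages of $g$ are not all equal. By \cite{sigmund}, some cycle $O$ satisfies $\pi_O(g)\ne\pi_F(g)$. Compare in \eqref{eq:osc} a point $y\in O$ with a point $y$ that is generic for $\pi_F$. With $c_\eps$ replaced by $\pi_F(g)$, the first sum has size of order $\log r$ and the second is $o(\log r)$. Since $c_\eps\to\pi_F(g)$, we can fix $r_0$ such that, for small $\eps$, $u$ oscillates by at least $2$ on every interval of length $r_0\eps$.

Choose $r\ge r_0$ with $C(1+\log r)/r\le1/r_0$. By the mean value theorem, every interval $I$ of length $r\eps$ contains a point where $\eps|u'|\le1/r_0$ and a point where $\eps|u'|\ge2/r_0$. Hence $\int_I|D|\ge\eps/r_0$. The Cauchy--Schwarz inequality ends the proof.
\end{proof}

\section{Proofs of other results}\label{app:other}

\subsection{Proof of Proposition \ref{prop:avg}}\label{app:avg}

Let $j_0$ be large. Set $w_j=u_{j^2}$ for $j\ge j_0$ and $w_j=0$ otherwise, and put $\Delta_j=w_j\circ F-w_j+g$. It\^o's formula gives
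\begin{align*}
\int_{(s,t]}g(X_{r-})\,\dd N_r={}&\int_s^t\Big(\lambda_r\Delta_{J_r}+\frac{a_r}2w''_{J_r}+\beta_rw'_{J_r}\Big)(X_r)\,\dd r+M_t-M_s\\
&+w_{J_s}(X_s)-w_{J_t}(X_t)+\sum_{s<r\le t}(w_{J_r}-w_{J_{r-}})(X_r),
\end{align*}
where
\[
\dd M_r=\sqrt{a_r}\,w'_{J_{r-}}(X_{r-})\,\dd W_r+\Delta_{J_{r-}}(X_{r-})\,(\dd N_r-\dd\Lambda_r).
\]

When $J_r=j\ge j_0$, we have $|\lambda_r-j^2|\le Cj$ for almost every $r$. By \eqref{eq:size} and \eqref{eq:corr}, the integrand is
\[
j^2\big(\cG^{a_r}_{j^2}w_j+g\big)+(\lambda_r-j^2)\Delta_j+\beta_rw_j'\le j^2(c+o(1))+Cj^{5/4}.
\]
This is at most $(c+\eta)\lambda_r$ if $j_0$ is large enough. When $J_r<j_0$, both $\lambda_r$ and the integrand are bounded.

Consider a reset from $j$ to $j'$, and let $k=j\vee j'\ge1$. Its contribution is at most $Ck^{1/4}\mathbf 1_{k\ge j_0}\le Cj_0^{-3/4}k$. The values of $\sqrt H$ at this reset and at the previous one differ by at least $1/2$, and their sum is at least $k/2$. So $H$ has varied by at least $k/4$ between them. For large $j_0$, all resets in $(s,t]$ except the first therefore contribute at most $\frac\eta2(V_t-V_s)$.

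The first reset and the two boundary terms involve four values of functions $w_{J_r}$ with $r\in[s,t]$. Each is bounded by
\[
C(1+H_r)^{1/8}\le\tfrac\eta8(H_s+V_t-V_s)+C_\eta .
\]
This proves \eqref{eq:avg}.

By \eqref{eq:size}, $\dd\langle M\rangle_t\le C\lambda_t^{5/4}\,\dd t$. Since $\lambda_t\le C(1+N_t)$, Proposition \ref{prop:exist} shows that $M$ is a square integrable martingale with $\langle M\rangle_t=O(\Lambda_t^{5/4})$. The strong law for martingales gives $M_t=O(1)+o(\langle M\rangle_t^{3/4})=o(\Lambda_t)$. Now take $s=0$ in \eqref{eq:avg} and use $V_t\le\|\phi\|_VN_t$. Since $\eta$ is arbitrary, \eqref{eq:avgas} follows.

If the corrector is regular, then $\Delta_j$ is bounded and $a_r(w'_{J_r})^2\le C\lambda_r$. Hence $\exp(\xi M-C\xi^2\Lambda)$ is a supermartingale for $0<\xi\le1$. Take $C\xi\le\eta$. With conditional probability at least $1/2$ given $\cF_s$,
\[
M_t-M_s\le\eta(\Lambda_t-\Lambda_s)+\xi^{-1}\log2\qquad\text{for all }t\ge s .
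\]
Running the whole argument with $\eta/2$ gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:crit}}\label{app:crit}

We shall use that $\sum_k\sup_{[k,k+1]}\phi\le m+\|\phi\|_V<\infty$.

\medskip\noindent\emph{Proof of (i).} We may assume that $c\ge0$. Fix $T$ and put $n_T=\sup_{t\le T}\E[N_t-N_{t-1}]<\infty$. For $t\le T$, the quantities $\E H_t$, $\E H_{t-}$ and $\E[V_t-V_{t-1}]$ are at most $Cn_T$. Taking expectations in \eqref{eq:avg}, we get
\[
\E[A_t-A_{t-1}]\le(c+C\eta)\,n_T+C_\eta .
\]
By \eqref{eq:basic}, $n_T\le\lambda_\infty+m(c+C\eta)n_T+mC_\eta$. For small $\eta$ this bounds $n_T$, and hence $\E\lambda_t$, uniformly in $T$. Finally, \eqref{eq:avgas} and $\Lambda_t\le\lambda_\infty t+mA_t$ give $\Lambda_t=O(t)$ almost surely.

\medskip\noindent\emph{Proof of (ii). Step 1. A dichotomy.} Choose $\eta$ and $t_0$ with $q=(c-\eta)\int_0^{t_0}\phi>1$. By \eqref{eq:basic} and \eqref{eq:avgas}, for large $t$,
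\[
\Lambda_{t+t_0}\ge A_t\int_0^{t_0}\phi\ge q\Lambda_t-Ct .
\]
Let $q'\in(1,q)$. If $\Lambda_t\ge Ct/(q-q')$ at a large time $t$, then $\Lambda_{t+t_0}\ge q'\Lambda_t$, and the same condition holds at $t+t_0$. So $\Lambda$ grows exponentially outside the event $\mathcal B=\{N_t=O(t)\}$. It remains to show that $\PP(\mathcal B)=0$.

\emph{Step 2. A bound on $\mathcal B$.} Fix $\rho>0$ with $c\hat\phi(\rho)>1$. For $r\ge0$, set
\[
\chi_1(r)=\int_0^\infty e^{-\rho t}\phi(r+t)\,\dd t,\qquad\chi_2(r)=\phi(r)+\int_{(r,\infty)}e^{-\rho(t-r)}\,|\dd\phi|(t).
\]
The function $\chi_1$ is continuous with $\chi_1(0)=\hat\phi(\rho)$, and $\chi_2$ is bounded. We can thus choose $\eta,h>0$ so small that
\[
(c-\eta)\hat\phi(\rho)-\eta\|\phi\|_V\ge1,\qquad\chi:=(c-\eta)\chi_1-\eta\chi_2\ge\tfrac12\ \text{ on }[0,h].
\]
Note that $\sum_n\sup_{[nh,(n+1)h]}|\chi|<\infty$. Put $\Sigma_s=\int_{[0,s]}\chi(s-r)\,\dd A_r$.

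Fix $s$ and write $\widehat A=\int_{(s,\infty)}e^{-\rho(t-s)}\,\dd A_t$, and similarly $\widehat\Lambda$ and $\widehat V$. These are finite on $\mathcal B$. Separating the events before and after $s$, we have
\[
\widehat\Lambda\ge\int_{[0,s]}\chi_1(s-r)\,\dd A_r+\hat\phi(\rho)\widehat A,\qquad
H_s+\widehat V\le\int_{[0,s]}\chi_2(s-r)\,\dd A_r+\|\phi\|_V\widehat A .
\]
With conditional probability at least $1/2$, inequality \eqref{eq:avg} holds for $(-\nu,-c)$ and all $t\ge s$ without its martingale term. Integrate it against $\rho e^{-\rho(t-s)}\,\dd t$. On $\mathcal B$, this gives
\[
\widehat A\ge(c-\eta)\widehat\Lambda-\eta(H_s+\widehat V)-C_0\ge\Sigma_s+\widehat A-C_0,
\]
where $C_0$ is a deterministic constant independent of $s$. Hence $\PP(\mathcal B\mid\cF_s)\le1/2$ on $\{\Sigma_s>C_0\}$. By L\'evy's zero--one law, almost surely on $\mathcal B$, we have $\Sigma_{nh}\le C_0$ for all large $n$.

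\emph{Step 3. The baseline breaks this bound.} Since $\lambda\ge\lambda_\infty$,
\[
\Sigma_{(n+1)h}\ge\tfrac12(\min\nu)\,\Pi\big((nh,(n+1)h]\times[0,\lambda_\infty]\big)-\Theta_n',\qquad
\Theta'_n=\int_{[0,nh]}|\chi|((n+1)h-r)\,\dd A_r .
\]
The variable $\Theta'_n$ is $\cF_{nh}$-measurable and $\sum_{i\le n}\Theta'_i\le CN_{nh}$. On $\mathcal B$ we therefore have $\liminf\Theta_n'<\infty$, and so
\[
\sum_n\PP\big(\Sigma_{(n+1)h}>C_0\mid\cF_{nh}\big)=\infty .
\]
By the conditional Borel--Cantelli lemma, $\Sigma_{nh}>C_0$ infinitely often on $\mathcal B$. Together with Step 2, this gives $\PP(\mathcal B)=0$. \qed

\end{document}
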